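# Smoothed Online Optimization with Inequality Indices: The Exact Price of Non-convex Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term fairness in smoothed online optimization has so far been modeled by a convex regularizer. However, the standard measures of inequality, including the Gini coefficient and the indices of Jain, Theil and Atkinson, are scale-invariant and therefore not convex. We determine what it costs to optimize them online against the $(R,\delta)$-constrained benchmark of Li, Han, Wierman and Ren. Let $C$ be the optimal competitive ratio for convex regularizers. First, we prove that for every inequality index, no deterministic algorithm guarantees an asymptotic ratio below
$$\Gamma=1+\frac C2+\sqrt{\frac{C^2}{4}-\frac{C(C-1)}{2C-1}} .$$
Then, we propose LevelOBD, which attains $\Gamma$ for every Lipschitz quasi-convex regularizer, whatever its weight and the number of groups. We also show that a regularizer admits a finite ratio, uniformly over action sets, exactly when it is quasi-convex up to a constant factor. Finally, for $\rho$-weakly convex regularizers and $m$-strongly convex hitting costs, we prove that the optimal ratio is exactly $\max\{C,2\rho/m\}$.

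## 1 Introduction

In smoothed online optimization, an agent pays a hitting cost for each action and a switching cost for each change of action. For $m$-strongly convex hitting costs and the switching cost $\frac\beta2\|x_t-x_{t-1}\|^2$, the optimal competitive ratio is [2]
$$C=\tfrac12\Big(1+\sqrt{1+4\beta/m}\Big).$$

Actions may also place loads on different groups, such as the health damage that data centers cause in different regions. Li, Han, Wierman and Ren [1] model this by adding a fairness cost $g$ of the time-averaged load vector. They show that the unrestricted offline optimum admits no finite strict competitive ratio. They then introduce the benchmark $(R,\delta)$-OPT, whose loads are balanced over frames of $R$ rounds. For convex $g$, their algorithm FairOBD is asymptotically $C$-competitive against it.

Convexity excludes the quantities by which inequality is usually reported. An inequality index vanishes on equal loads and is unchanged when all loads are scaled together [15, 16]. The only convex function with these properties is zero (Appendix A). Passing to the convex envelope can lose an unbounded factor, and the dual step of FairOBD does not distinguish $g$ from its envelope. This raises our question: *which non-convex fairness regularizers can be optimized online, and at what competitive ratio?*

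**Contributions.** We answer this question for deterministic algorithms.

| Regularizer | Optimal asymptotic ratio |
|---|---|
| Convex [1, 2] | $C$ |
| Any inequality index | exactly $\Gamma$ |
| The class of $\rho$-weakly convex functions | exactly $\max\{C,2\rho/m\}$ |
| Any $g$, with quasi-convexity defect $q$ | between $\max\{C,q\}$ and $\Gamma+q-1$ |

The constant $\Gamma$ is the same for every index and every number of groups. The surcharge $\Gamma-C$ equals $1$ without switching costs, always exceeds $1/2$, and tends to $1/2$ as $\beta/m\to\infty$. The prices of smoothness and non-convexity therefore overlap, but only in part.

Our algorithm treats the tolerated level of inequality as a rent-or-buy decision. To attain the exact constant, it couples the played action to a shadow action that ignores the fairness price. A sum-of-squares identity then bounds the operating cost so that the shadow's contribution cancels against the fairness cost.

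## 2 Related Works

**Smoothed online optimization.** Online balanced descent was introduced in [3]. Goel, Lin, Sun and Wierman [2] proved the lower bound $C$ and matched it with R-OBD; see [4] for recent results under quadratic growth. Our updates build on the proximal step and quadratic potential of R-OBD. Our main lower bound extends their instance, a quiet period followed by a forced jump.

**Online optimization with long-term regularizers.** Dual methods for convex functions of a time average are developed in [5, 6, 7] and combined with switching costs in [1]. Auxiliary variables and frame-wise comparison go back to Neely [8], who also obtained local optimality guarantees for non-convex functions of averages under stochastic inputs [9]. Recent work gives sharp regret against paced benchmarks under budget constraints [10]. The generalized Gini index of [11] is an unnormalized, convex function. To our knowledge, no competitive ratio was known for scale-invariant indices against $(R,\delta)$-OPT, even for $\beta=0$.

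**Approachability and rent-or-buy problems.** We steer the average load toward a convex set by the support-function method of [12]. Target sets that are not known in advance are studied in [13]. Raising a commitment as rent accumulates is the break-even rule of ski rental; see [14] for its multislope version. Here the rent must itself be obtained by solving a smoothed online problem, and this produces the constant $\Gamma$.

## 3 Problem Formulation

We use the model of [1]. The horizon $T$ is known. In round $t$ the agent observes $f_t$ and a matrix $A_t\in\mathcal A\subset\mathbb R^{M\times N}$, and then chooses $x_t\in\mathcal X$. With $d(x,x')=\frac\beta2\|x-x'\|^2$, its cost is
$$\mathrm{cost}(x_{1:T})=\frac1T\sum_{t=1}^T\big[f_t(x_t)+d(x_t,x_{t-1})\big]+g\Big(\frac1T\sum_{t=1}^TA_tx_t\Big).$$

### 3.1 Assumptions

**Assumption 3.1.** The parameters $m>0$ and $\beta\ge0$ are fixed.

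- The set $\mathcal X$ is compact and convex, has diameter at most $D$, and contains $x_0$.
- Each $f_t$ is continuous, non-negative and $m$-strongly convex on $\mathcal X$.
- All loads $Ax$ lie in a compact convex set $\mathcal Y$ of diameter at most $Z>0$.
- The function $g$ is non-negative on a convex domain containing $\mathcal Y$ and is Lipschitz on its compact subsets. On $\mathcal Y$ it is $L$-Lipschitz, with $L>0$.

Relative to [1], we drop the convexity of $g$ and require $\mathcal X$ to be bounded. We call $(\mathcal X,x_0,\mathcal A,\mathcal Y,g)$ a *system*. A system does not depend on $T$.

**Definition 3.2.** The *quasi-convexity defect* $q(g)$ is the least $q\in[1,\infty)$ such that $g(\sum_i p_iy_i)\le q\max_i g(y_i)$ for all finite convex combinations, or $\infty$ if there is none. Thus $q(g)=1$ means that $g$ is quasi-convex.

An *inequality index* is a non-negative, locally Lipschitz, quasi-convex function $g\not\equiv0$ on $(0,\infty)^M$ with $g(\mathbf 1)=0$ and $g(sy)=g(y)$ for all $s>0$. Positive multiples of an index are again indices.

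### 3.2 Performance Metric

**Definition 3.3** ([1]). Let $R$ divide $T$. For $u_{1:T}\in\mathcal X^T$, put $u_0=x_0$ and $\bar u=\frac1T\sum_tA_tu_t$. The sequence is *$(R,\delta)$-balanced* if
$$\sum_{k=1}^{T/R}\Big\|\sum_{t=(k-1)R+1}^{kR}(A_tu_t-\bar u)\Big\|\le\delta .$$
We write OPT for the least cost of a balanced sequence, or $\infty$ if none exists.

**Definition 3.4.** Fix known parameters $R=o(T)$ and $\delta=o(T)$. For $\Lambda\ge1$, an algorithm with cost ALG is *asymptotically $\Lambda$-competitive* on a system if
$$\limsup_{T\to\infty}\ \sup_{f_{1:T},A_{1:T}}\big[\mathrm{ALG}-\Lambda\cdot\mathrm{OPT}\big]\le0 .$$
Let $\mathrm{CR}(g)$ be the infimum of those $\Lambda$ for which every system with regularizer $g$ admits such a deterministic algorithm.

Throughout, we use the constants
$$r=1-\frac1C,\qquad \mu=mC,\qquad \sigma=m(C-1),\qquad \alpha=\Gamma-1,\qquad\theta=\Gamma-2 .$$
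Since $\beta=mC(C-1)$, we have $\sigma=r\mu=\beta/C$.

## 4 The Hardness of Non-convex Fairness Regularizers

All our lower bounds use comparators whose load is the same in every round. They therefore hold for every $R$ and $\delta$, including $R=1$ and $\delta=0$. The proofs are in Appendix B.

**Theorem 4.1.** *Every inequality index $g$ satisfies $\mathrm{CR}(g)\ge\Gamma$.*

Scale invariance makes unfairness nearly irreversible. A short period of large unequal loads determines the index, and small equal loads cannot dilute it. The adversary repeatedly offers a choice between an expensive jump and a large unequal load, and stops once the agent has accepted enough unequal load. After each jump, the center of the hitting cost stays at a fraction of the jump. The worst fraction yields $\Gamma$.

**Theorem 4.2.** *Every regularizer satisfies $\mathrm{CR}(g)\ge\max\{C,q(g)\}$.*

Here the adversary steers the agent's average load to a prescribed convex combination of given points, while one of these points remains available in every round.

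We call a system *$\rho$-weakly convex* if $g+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal Y$ and every $A\in\mathcal A$ has operator norm at most $1$. The second condition fixes the unit of load.

**Theorem 4.3.** *If $1\le\Lambda<\max\{C,2\rho/m\}$, then some $\rho$-weakly convex system admits no deterministic asymptotically $\Lambda$-competitive algorithm.*

The offline objective is convex for all $\rho\le m$. Nevertheless, even for $\beta=0$, regret cannot be guaranteed to vanish once $\rho>m/2$.

## 5 LevelOBD: Online Balanced Descent with a Rising Fairness Level

### 5.1 Algorithm Design

#### 5.1.1 Replacing the fairness cost by a level

FairOBD bounds the fairness cost by the average of $g(z_t)$ over auxiliary variables $z_t$, which requires Jensen's inequality. LevelOBD instead keeps a non-decreasing level $\lambda_t$ and picks $z_t$ in the sublevel set $\{g\le\lambda_t\}$. For quasi-convex $g$, the average of the $z_t$ then has fairness cost at most $\lambda_T$. A price $\kappa_t$ accounts for the gap between the loads and the $z_t$.

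#### 5.1.2 Balancing the level against the operating cost

The level should rise only in response to costs that a higher level could have avoided. We therefore maintain a shadow action $x'_t$ that pays no price, together with two certificates. The certificate $B_t$ is a lower bound on the offline hitting and switching cost including prices. The certificate $B'_t$ is a lower bound on the same cost without prices. The level follows their difference.

---

**Algorithm 1: LevelOBD**

**Initialize** $x_0'=v_0=v_0'=x_0$, $\kappa_1=0$, $\lambda_1=\min_{\mathcal Y}g$, $B_0=B_0'=0$ and $\eta=L/(Z\sqrt{RT})$.

**For** $t=1,\dots,T$:

1. Choose $z_t\in\arg\max\{\langle\kappa_t,z\rangle: z\in\mathcal Y,\ g(z)\le\lambda_t\}$.
2. Receive $f_t$ and $A_t$, and define
$$\Phi_t(x)=f_t(x)+\tfrac1\alpha\langle\kappa_t,A_tx-z_t\rangle+\tfrac\sigma2\|x-v_{t-1}\|^2,\qquad \Phi_t'(x)=f_t(x)+\tfrac\sigma2\|x-v'_{t-1}\|^2 .$$
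3. Play $x_t$, where $(x_t,x'_t)$ minimizes over $\mathcal X^2$ the function
$$\theta\,\Phi_t(x)+\Phi'_t(x')+\tfrac{\theta\sigma}{2\alpha}\|x-x'\|^2 .$$
If $\beta=0$, then $\theta=\sigma=0$, and we minimize $\Phi_t$ and $\Phi'_t$ separately.
4. Set $p_t=(x_t-x_t')/\alpha$, $\ v_t=x_t+rp_t$ and $v_t'=x'_t-r\theta p_t$.
5. Set $B_t=B_{t-1}+\ell_t$ and $B'_t=B'_{t-1}+\ell'_t$, where
$$\ell_t=\Phi_t(x_t)-\tfrac\mu2\|x_t-v_t\|^2,\qquad \ell'_t=\Phi'_t(x'_t)-\tfrac\mu2\|x'_t-v'_t\|^2 .$$
6. Set $\lambda_{t+1}=\max\{\lambda_t,\ (B_t-(B'_t)_+)/T\}$.
7. Let $\kappa_{t+1}$ be the projection of $\kappa_t+\eta(A_tx_t-z_t)$ onto $\{\|\kappa\|\le L\}$.

---

Step 3 is a convex program. For quasi-convex $g$, step 1 maximizes a linear function over a convex set.

### 5.2 Performance Analysis

**Theorem 5.1.** *Let $q=q(g)<\infty$. For every instance and every $(R,\delta)$-balanced sequence $u_{1:T}$, LevelOBD satisfies*
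$$\mathrm{cost}(x_{1:T})\le(\Gamma+q-1)\Big(\mathrm{cost}(u_{1:T})+\frac{4\mu D^2}{T}\Big)+(1+q)L\Big(4Z\sqrt{\frac RT}+\frac\delta T\Big).$$

The proof is in Appendix C. For $q=1$, and up to lower-order terms, it has three parts. The coupling in step 3 bounds the agent's priced operating cost by $\alpha B_T+B'_T$. The level rule gives $B_T\le T\cdot\mathrm{OPT}$. It also gives $B'_T+T\lambda_T\le T\cdot\mathrm{OPT}$. Together these yield the ratio $\alpha+1=\Gamma$.

Combining this with Theorems 4.1 and 4.2 gives our main result.

**Corollary 5.2.** *Every inequality index has $\mathrm{CR}(g)=\Gamma$. For an arbitrary regularizer,*
$$\max\{C,q(g)\}\le \mathrm{CR}(g)\le\Gamma+q(g)-1\le2\max\{C,q(g)\}.$$
*In particular, $\mathrm{CR}(g)$ is finite if and only if $q(g)$ is finite.*

For example, $\beta/m=0,2,6$ give $C=1,2,3$ and $\Gamma\approx2,\ 2.577,\ 3.525$.

The hard systems in Theorem 4.1 contain loads of very different magnitudes. On a fixed load set the standard indices are weakly convex, and for a small fairness weight the surcharge disappears. This requires a second algorithm, which estimates the comparator's average load by a vector $e_t$.

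Fix $e_1\in\mathcal Y$ and set
$$\tilde g=g+\tfrac\rho2\|\cdot-e_1\|^2,\quad L'=L+\rho Z,\quad\gamma=1/\sqrt{RT},\quad\Lambda_\rho=\max\{C,2\rho/m\}.$$
Let $\Pi$ be the projection onto $\{\|\kappa\|\le L'\}$. Starting from $\kappa_1=0$ and $\bar A_0=A_1$, iterate
$$\begin{aligned}
z_t&\in\arg\min_{z\in\mathcal Y}\ \tilde g(z)-\langle\kappa_t,z\rangle,\qquad \pi_t=\kappa_t-\rho(e_t-e_1),\\
x_t&=\arg\min_{x\in\mathcal X}\ f_t(x)+\langle\pi_t,A_tx\rangle/\Lambda_\rho+\tfrac\sigma2\|x-x_{t-1}\|^2,\\
\kappa_{t+1}&=\Pi\big(\kappa_t+(\gamma L'/Z)(A_tx_t-z_t)\big),\qquad \bar A_t=r\bar A_{t-1}+(1-r)A_t,\\
e_{t+1}&=(1-\gamma)e_t+\gamma(2\bar A_t-A_t)x_t .
\end{aligned}\tag{1}$$

**Theorem 5.3.** *On a $\rho$-weakly convex system, for every instance and every $(R,\delta)$-balanced $u_{1:T}$, the iteration (1) satisfies*
$$\mathrm{cost}(x_{1:T})\le\max\Big\{C,\frac{2\rho}m\Big\}\,\mathrm{cost}(u_{1:T})+O\Big(L'CZ\sqrt{\frac RT}+\frac{L'\delta}T\Big),$$
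*with an absolute implied constant. By Theorem 4.3, this ratio is optimal.*

The two prices combine as a maximum because of the reflected matrix $2\bar A_t-A_t$. With this choice, the estimation error is paid for by a square that the usual analysis of R-OBD discards.

## 6 Conclusion

Convexity of the fairness regularizer is not needed for a constant competitive ratio against $(R,\delta)$-OPT. The exact requirement is quasi-convexity up to a constant factor. All inequality indices have the same optimal ratio $\Gamma\in(C+\frac12,C+1]$, and weak convexity with $\rho\le mC/2$ leaves the ratio at $C$.

## 7 Limitation and Impact Statements

Our lower bounds concern deterministic algorithms, and we do not determine the randomized ratios. The ratios are worst cases over systems, so a particular system may allow less. We do not claim that the additive terms are optimal, and we report no experiments. An inequality index can be lowered by increasing the smallest loads, so in applications the hitting cost should account for total harm.

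# Appendix

## A Inequality Indices

Let $\omega=y/\sum_iy_i$ be the vector of shares. The standard indices are as follows.

| Index | Formula |
|---|---|
| Gini | $\frac1{2M}\sum_{i,j}\lvert\omega_i-\omega_j\rvert$ |
| One minus Jain | $1-1/(M\sum_i\omega_i^2)$ |
| Theil | $\sum_i\omega_i\log(M\omega_i)$ |
| Atkinson (parameter 1) | $1-M(\prod_i\omega_i)^{1/M}$ |

Each is a non-decreasing function of a convex function of $\omega$. The shares of a convex combination of loads are a convex combination of their shares, so each index is quasi-convex. Each is also smooth or a finite maximum of smooth functions, and hence weakly convex on compact convex sets.

No inequality index is convex. For $s\in(0,1)$, write $y+\varepsilon\mathbf 1=s\frac ys+(1-s)\frac{\varepsilon\mathbf 1}{1-s}$. Convexity would give $g(y+\varepsilon\mathbf 1)\le s\,g(y)$. Letting $s\to0$ and then $\varepsilon\to0$ gives $g\equiv0$.

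To illustrate the loss from convexification, take the loads $(\varepsilon^2+w,\varepsilon^2)$ with $w\in[0,1]$. Their Gini coefficient is $w/(2w+4\varepsilon^2)$, and its convex envelope on this segment is $w/(2+4\varepsilon^2)$. With hitting cost $(\varepsilon-w)_+$, the convexified optimum is $w=\varepsilon$. Its true cost is $1/(2+4\varepsilon)$, whereas $w=0$ costs $\varepsilon$.

## B Proof of the Lower Bounds

We first record some identities, which are also used in Appendix C. The number $\alpha$ is the larger root of
$$P(s)=s^2-Cs+\frac{C(C-1)}{2C-1}.$$
Let $h=C-\alpha$ be the smaller root, and let $c=(C-1)/\alpha$. We have
$$P(0)\ge0,\qquad P(\tfrac12)=-\frac1{4(2C-1)},\qquad P(1)=-\frac{(C-1)^2}{2C-1}.$$
Hence $0\le h<\frac12$ and $\theta\ge0$, with $\theta>0$ exactly when $\beta>0$. Also $\Gamma=C+1-h$.

The product of the roots gives $c=(1+r)h$, and their sum gives $\theta+h=C-1$. Therefore
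$$\alpha c=\theta+h=C-1,\qquad \alpha(1-c)=1-h,\qquad\theta(1-c)=c-h=rh,\tag{2}$$
and $0\le h\le c<1$.

### B.1 The basic epoch

Fix an integer $n\ge2$ and a center $\nu\in[0,1]$. An *epoch* has rounds $i=-2n,\dots,2n$ and actions $(\xi,w)\in[-1,1]\times[0,1]$. Let $\chi_i=\min\{1,2-|i|/n\}$. The hitting costs are
$$\psi_i(\xi,w)=\tfrac m2\big(\xi-\varsigma\nu\chi_i\mathbb 1_{i\ge0}\big)^2+\mathbb 1_{i=0}\,n^2(1-w-\varsigma\xi)_+ ,$$
and the switching costs are $\frac\beta2(\xi_i-\xi_{i-1})^2$. The sign $\varsigma\in\{\pm1\}$ plays no role before round $0$. The adversary chooses it so that the agent has $\varsigma\xi_{-1}\le0$. Define
$$E(s)=\tfrac\sigma2s^2+\tfrac\mu2(s-\nu)^2,\qquad E_{\rm on}=\tfrac\beta2+\tfrac\mu2(1-\nu)^2 .$$

**Lemma B.1.** *As $n\to\infty$, the following hold.*

1. *If the agent plays $w_0\le1/n$, it pays at least $E_{\rm on}-o(1)$ in the epoch.*
2. *For $s\in[0,1]$ and any constant $w\ge1-s$, some path with $\xi_{\pm2n}=0$ pays at most $E(s)+o(1)$.*

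*Proof.* By symmetry, take $\varsigma=1$.

(1) If $\xi_0<1-2/n$, the penalty is at least $n$. Otherwise the move into round $0$ costs at least $\frac\beta2(1-2/n)^2$. By backward induction, the hitting costs of rounds $0,\dots,n$ and the moves between them total at least $\frac{\mu_n}2(\xi_0-\nu)^2$, where
$$\mu_0=m,\qquad\mu_{k+1}=m+\frac{\beta\mu_k}{\beta+\mu_k}.$$
This sequence increases to the unique positive fixed point $\mu$. Since $|\xi_0-1|\le2/n$, the claim follows.

(2) Let $U_i=sr^{|i|}$ for $i<0$ and $U_i=\nu+(s-\nu)r^i$ for $i\ge0$, with $0^0=1$. Consider this infinite path against the centers $\nu\mathbb 1_{i\ge0}$, and note that $\beta(1-r)^2=mr$. The rounds $i<0$, together with the move into round $0$, cost
$$\frac m2s^2\,\frac{r^2+r}{1-r^2}=\frac\sigma2s^2 .$$
The remainder costs $\frac m2(s-\nu)^2\frac{1+r}{1-r^2}=\frac\mu2(s-\nu)^2$.

Now play $\xi_i=\chi_iU_i$. The penalty vanishes, and each quadratic hitting cost is multiplied by $\chi_i^2\le1$. The increments become $\chi_i(U_i-U_{i-1})+U_{i-1}(\chi_i-\chi_{i-1})$. The second terms have total $\ell_2$-norm at most $\sqrt{2/n}$, so they add $o(1)$ to the cost. ∎

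### B.2 Proof of Theorem 4.1

Take $\nu=c$. Then $E$ has its unique minimum at $c/(1+r)=h$, so $b:=E(1)-E(h)>0$. By (2),
$$\begin{aligned}\tfrac2m\big(\theta E(1)+E(h)\big)&=(C-1)(\theta+h^2)+C\theta\alpha(1-c)^2\\&=(C-1)\big(\theta+h^2+h(1-h)\big)=(C-1)^2 .\end{aligned}$$
Since $E_{\rm on}-E(1)=\frac m2(C-1)^2$, we obtain $E_{\rm on}=\alpha E(1)+E(h)$. Equivalently,
$$E_{\rm on}+b=\Gamma E(1),\qquad E_{\rm on}-\Gamma E(h)=\alpha b.\tag{3}$$

**The system.** Choose $y^+$ with $G:=g(y^+)>0$. Let
$$y(w)=(1-w)n^{-5}\mathbf 1+wn^{-1}y^+,\qquad\mathcal Y=y([0,1]),\qquad J^2=2(4n+1)G/b .$$
Let $\mathcal X=[-J,J]\times\mathcal Y$ and $x_0=(0,y(0))$. Every $A_t$ is the projection onto the second factor. In round $i$ of an epoch, the hitting cost of $x=(J\xi,y(w))$ is
$$J^2\psi_i(\xi,w)+\tfrac m2\|y(w)\|^2 .$$
This is non-negative and $m$-strongly convex in $x$.

**The adversary.** Call an epoch *evasive* if the agent plays $w_0>1/n$. The adversary runs consecutive epochs until $k_0=\lceil T/(n(4n+1))\rceil$ of them have been evasive, or until no further epoch fits. Afterwards it presents $\frac m2\|x\|^2$.

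Let $k$ be the number of epochs and $\tau=2k(4n+1)/T\in[0,2]$, so that $kJ^2/T=\tau G/b$. Below, $o(1)$ refers to $T\to\infty$ followed by $n\to\infty$, uniformly over algorithms.

Apply Lemma B.1(2) in every epoch, once with $(w,s)=(0,1)$ and once with $(w,s)=(1,h)$, and keep $\xi=0$ after the last epoch. This gives two constant-load comparators, with fairness costs $0$ and $G$. Hence
$$\tfrac bG\,\mathrm{OPT}\le\min\{E(1)\tau,\ E(h)\tau+b\}+o(1).\tag{4}$$
Since $k_0J^2/T=o(1)$, Lemma B.1(1) shows that the agent's average hitting and switching cost is at least $\frac GbE_{\rm on}\tau-o(1)$.

**Case 1: there are $k_0$ evasive epochs.** The agent's average $w$ is at least $1/(n^2(4n+1))$. Its average load is thus a positive multiple of $y^++\varepsilon\mathbf 1$ with $0\le\varepsilon\le(4n+1)/n^2$. By scale invariance and continuity, its fairness cost is at least $G-o(1)$.

Put $W=E_{\rm on}\tau+b$. If $\tau\le1$, then (3) gives $W\ge(E_{\rm on}+b)\tau=\Gamma E(1)\tau$. If $\tau\ge1$, it gives
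$$W-\Gamma\big(E(h)\tau+b\big)=\alpha b(\tau-1)\ge0 .$$

**Case 2: there are fewer.** Then $\tau=2-o(1)$. Put $W=2E_{\rm on}$. By (3),
$$W-\Gamma\big(2E(h)+b\big)=(\alpha-1)b\ge0 .$$

In both cases $W\ge b$ and $\frac bG\mathrm{ALG}\ge W-o(1)$, while (4) gives $\frac bG\mathrm{OPT}\le W/\Gamma+o(1)$. For $\Lambda<\Gamma$ it follows that
$$\mathrm{ALG}-\Lambda\cdot\mathrm{OPT}\ge(1-\Lambda/\Gamma)G-o(1).$$
Fixing a large $n$ gives a system with no asymptotically $\Lambda$-competitive algorithm. ∎

### B.3 Proof of Theorem 4.2

**The bound $C$.** We may assume $\beta>0$. Fix $y_0$ in the domain of $g$. Take $\mathcal X=[-J,J]\times\{y_0\}$ with $J^2=n(4n+1)$ and $x_0=(0,y_0)$, and let $A_t$ project onto the second factor. Run as many epochs as fit, with $\nu=1$ and hitting costs $J^2\psi_i(\xi,0)$. In the remaining rounds, present $\frac m2(J\xi)^2$.

Lemma B.1 gives $\mathrm{ALG}/n\ge\beta/2-o(1)$ and $\mathrm{OPT}/n\le\sigma/2+o(1)$. Since $\beta=C\sigma$, every $\Lambda<C$ is excluded.

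**The bound $q(g)$.** Let $1\le\Lambda<q(g)$. Choose a convex combination $y^\circ=\sum_{i=1}^kp_iy_i$ with $g(y^\circ)>\Lambda\max_ig(y_i)$. Let the actions be $x=\varepsilon\omega$, with $\omega$ in the probability simplex, and let $Ax=\sum_i\omega_iy_i$. Take $\mathcal Y=\mathrm{conv}\{y_i\}$.

Call index $i$ *closed* in round $t$ if the agent's earlier actions satisfy $\sum_{s<t}\omega_{s,i}\ge p_iT$. Present
$$f_t(x)=\tfrac m2\|x\|^2+LZ\sum_{i\text{ closed}}\omega_i .$$
The total mass placed before round $T$ is $T-1$, so some index is never closed. Playing its vertex throughout gives $\mathrm{OPT}\le\max_ig(y_i)+O(\varepsilon^2)$.

Let $TV$ be the total mass that the agent places on closed indices, and let $\bar\omega$ be its average weight vector. Index $i$ receives at most $p_iT+1$ while it is open. Hence $\sum_i(\bar\omega_i-p_i)_+\le V+k/T$, and the average load is within $Z(V+k/T)$ of $y^\circ$. Therefore
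$$\mathrm{ALG}\ge LZV+g(y^\circ)-LZ(V+k/T)=g(y^\circ)-LZk/T .$$
A small $\varepsilon$ excludes $\Lambda$. ∎

### B.4 Proof of Theorem 4.3

The first construction in B.3, with $g=0$, excludes $\Lambda<C$. For $\Lambda<2\rho/m$, take $\mathcal X=\mathcal Y=[-1,1]$, $x_0=0$, $A_t=1$ and $g(y)=\frac\rho2(1-y^2)$.

Present $\frac m2x^2$ for the first $T_1=\varepsilon T$ rounds, where $\varepsilon\le\frac12$. Choose a sign $\varsigma$ with $\varsigma\sum_{t\le T_1}x_t\le0$. Afterwards present $\frac m2(x-\varsigma)^2+\rho(1-\varsigma x)$. The constant action $\varsigma$ costs $m\varepsilon/2+\beta/(2T)$.

Let $\bar x$ be the agent's average action and $V=\frac1T\sum_{t>T_1}(1-\varsigma x_t)$. Then $\varsigma\bar x+V\in[1-2\varepsilon,1-\varepsilon]$. Since $g$ is even and $\rho$-Lipschitz,
$$\mathrm{ALG}\ge\rho V+g(\bar x)\ge g(\varsigma\bar x+V)\ge\rho\varepsilon(1-\varepsilon/2).$$
Letting $T_1/T$ tend to a small positive constant excludes $\Lambda$. ∎

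## C Proof of the Asymptotic Competitive Ratios

Fix a balanced sequence $u_{1:T}$. Write $a_t=A_tx_t$, $\ \bar a=\frac1T\sum_ta_t$, and
$$F_{s,t}=\sum_{j=s+1}^t\big[f_j(u_j)+d(u_j,u_{j-1})\big],\qquad F^{\rm on}=\sum_{t=1}^T\big[f_t(x_t)+d(x_t,x_{t-1})\big].$$
Completing the square gives, for all vectors $u,u^-,v$,
$$d(u,u^-)+\tfrac\mu2\|u^--v\|^2=\tfrac\sigma2\|u-v\|^2+\tfrac{mC^2}2\|u^--ru-(1-r)v\|^2 .\tag{5}$$

Step 7 of Algorithm 1 is projected online gradient ascent, whose regret is at most $L^2/(2\eta)+\eta Z^2T/2$. Thus
$$L\Big\|\sum_t(a_t-z_t)\Big\|\le\sum_t\langle\kappa_t,a_t-z_t\rangle+LZ\sqrt{RT}.\tag{6}$$
The same holds for the iteration (1), with $L'$ in place of $L$.

**Lemma C.1.** *Suppose $\|\pi_t\|\le H$ and $\|\pi_{t+1}-\pi_t\|\le\varepsilon$ for all $t$. Then for every interval $I$ of rounds,*
$$\sum_{t\in I}\langle\pi_t,A_tu_t-\bar u\rangle\le H(\delta+2RZ)+\varepsilon RZT/2 .$$

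*Proof.* At most $2R$ rounds of $I$ lie in frames not contained in $I$, and each contributes at most $HZ$. In every frame contained in $I$, replace $\pi_t$ by its first value. This changes the sum by at most $\varepsilon ZR^2/2$ per frame. By Definition 3.3, the resulting sum over these frames is at most $H\delta$. ∎

### C.1 Proof of Theorem 5.1

The first lemma shows that the certificates are valid on every interval.

**Lemma C.2.** *For $0\le s\le t\le T$, we have $B'_t\le F_{0,t}$ and*
$$B'_t-B'_s\le F_{s,t}+2\mu D^2,\qquad B_t-B_s\le F_{s,t}+2\mu D^2+\frac1\alpha\sum_{j=s+1}^t\langle\kappa_j,A_ju_j-z_j\rangle .$$

*Proof.* By the optimality conditions of step 3, $x_t$ minimizes $\Phi_t+\sigma\langle p_t,\cdot\rangle$ over $\mathcal X$, and $x'_t$ minimizes $\Phi'_t-\theta\sigma\langle p_t,\cdot\rangle$. Both functions are $\mu$-strongly convex. Using $\sigma=r\mu$ and completing squares, we get for all $u\in\mathcal X$
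$$\Phi_t(u)\ge\ell_t+\tfrac\mu2\|u-v_t\|^2,\qquad\Phi'_t(u)\ge\ell'_t+\tfrac\mu2\|u-v'_t\|^2 .$$
Take $u=u_t$. By (5),
$$\tfrac\sigma2\|u_t-v_{t-1}\|^2\le d(u_t,u_{t-1})+\tfrac\mu2\|u_{t-1}-v_{t-1}\|^2,$$
and likewise for $v'$. Summing over the interval telescopes, leaving $\frac\mu2\|u_s-v_s\|^2$ and $\frac\mu2\|u_s-v'_s\|^2$. These vanish for $s=0$. They are always at most $2\mu D^2$, because $v_s$ and $v'_s$ lie within $D$ of $\mathcal X$. ∎

The next lemma is where the value of $\Gamma$ enters.

**Lemma C.3.** $\ F^{\rm on}+\sum_t\langle\kappa_t,a_t-z_t\rangle\le\alpha B_T+B'_T+\mu D^2$.

*Proof.* Let $K=r\theta\alpha+r^2(\alpha+\theta^2)$ and $p_0=0$. We show that
$$S_t:=\alpha\ell_t+\ell'_t+\tfrac{\mu K}2\big(\|p_t\|^2-\|p_{t-1}\|^2\big)-f_t(x_t)-d(x_t,x_{t-1})-\langle\kappa_t,a_t-z_t\rangle\ge0 .$$
The price terms in $S_t$ cancel. By strong convexity and non-negativity, the hitting costs contribute
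$$\theta f_t(x_t)+f_t(x'_t)\ge\frac m2\cdot\frac\theta\alpha\|x_t-x'_t\|^2=\frac\mu2(1-r)\theta\alpha\|p_t\|^2 .$$

Introduce the vectors $p=p_{t-1}$, $\ j=x_t-x_{t-1}+(1-r)p$ and $k=p_t-rp$. Then
$$x_t-v_{t-1}=j-p,\qquad x'_t-v'_{t-1}=j-\alpha k+\theta p .$$
In units of $\mu/2$, the total coefficient of $\|p_t\|^2$ is $(1-r)\theta\alpha-r^2(\alpha+\theta^2)+K=\theta\alpha$. Hence
$$\begin{aligned}\tfrac2\mu S_t\ge{}&\theta\alpha\|k+rp\|^2+r\alpha\|j-p\|^2+r\|j-\alpha k+\theta p\|^2\\&-(C-1)\|j-(1-r)p\|^2-K\|p\|^2 .\end{aligned}$$

We have $(C-1)(1-r)=r$ and $\alpha+\theta^2=1+\theta\alpha$. It follows that every term containing $p$ cancels:

- the coefficient of $\langle j,p\rangle$ is $-2r\alpha+2r\theta+2r=0$;
- the coefficient of $\langle k,p\rangle$ is $2r\theta\alpha-2r\theta\alpha=0$;
- the coefficient of $\|p\|^2$ is $r^2\theta\alpha+r(\alpha+\theta^2)-r(1-r)-K=0$.

By (2), $(\theta+r\alpha)(1-c)=r$ and $r-(C-1)=-r\alpha c$. What remains is therefore
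$$\alpha(\theta+r\alpha)\|k\|^2-2r\alpha\langle j,k\rangle+(r\alpha+r-C+1)\|j\|^2=\frac{r\alpha}{1-c}\|k-(1-c)j\|^2\ge0 .$$
Sum over $t$, and use $K\le2\alpha^2$ and $\|p_T\|\le D/\alpha$. ∎

**Lemma C.4.** *Let $\mathcal E=2\mu D^2+\frac L\alpha\big(\delta+\frac72Z\sqrt{RT}\big)$. Then $B_t\le Tg(\bar u)+F_{0,t}+\mathcal E$ for every $t\le T$.*

*Proof.* Let $\tau$ be the largest element of $\{0,\dots,t\}$ with $\lambda_{\tau+1}\le g(\bar u)$. It exists because $\lambda_1=\min_{\mathcal Y}g$. By step 6 and Lemma C.2,
$$B_\tau\le Tg(\bar u)+(B'_\tau)_+\le Tg(\bar u)+F_{0,\tau}.$$
For $\tau+2\le j\le t$, the point $\bar u$ is feasible in step 1, so $\langle\kappa_j,\bar u-z_j\rangle\le0$. For $j=\tau+1$, this inner product is at most $LZ$. Apply Lemma C.2, and Lemma C.1 with $H=L$ and $\varepsilon=\eta Z$. This gives
$$B_t-B_\tau\le F_{\tau,t}+2\mu D^2+\tfrac L\alpha\big(Z+\delta+2RZ+\tfrac12Z\sqrt{RT}\big).$$
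Since $2R+1\le3\sqrt{RT}$, the lemma follows. ∎

*Proof of Theorem 5.1.* Let $U=T\,\mathrm{cost}(u_{1:T})=Tg(\bar u)+F_{0,T}$. We claim that
$$T\lambda_T\le U+\mathcal E,\qquad T\lambda_T+B'_T\le U+\mathcal E+2\mu D^2.\tag{7}$$
If $\lambda_T=\lambda_1$, this follows from $\lambda_1\le g(\bar u)$ and $B'_T\le F_{0,T}$. Otherwise $T\lambda_T=B_s-(B'_s)_+$ for some $s<T$. Then $T\lambda_T\le B_s$ and $T\lambda_T+B'_T\le B_s+(B'_T-B'_s)$, so Lemmas C.2 and C.4 give (7).

Every $z_t$ satisfies $g(z_t)\le\lambda_T$. Their average $\bar z$ therefore has $g(\bar z)\le q\lambda_T$, and $g(\bar a)\le q\lambda_T+L\|\bar a-\bar z\|$. By (6) and Lemma C.3, and then by Lemma C.4 and (7),
$$\begin{aligned}T\,\mathrm{cost}(x_{1:T})&\le\alpha B_T+(B'_T+T\lambda_T)+(q-1)T\lambda_T+\mu D^2+LZ\sqrt{RT}\\&\le(\alpha+q)(U+\mathcal E)+3\mu D^2+LZ\sqrt{RT}.\end{aligned}$$
Finally, $\alpha+q=\Gamma+q-1\ge2$ and $(\alpha+q)/\alpha\le1+q$. Substituting $\mathcal E$ and dividing by $T$ proves the theorem. ∎

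### C.2 Proof of Theorem 5.3

Put $u_{T+1}=u_T$ and define
$$s_t=u_t-ru_{t+1}-(1-r)x_t,\qquad o_t=e_t-\bar u,\qquad\hat a_t=\bar A_tx_t .$$
Each $\bar A_t$ lies in the convex hull of $\mathcal A$, so it has norm at most $1$ and maps $\mathcal X$ into $\mathcal Y$. Consequently $e_t\in2\mathcal Y-\mathcal Y$. This gives
$$\|o_t\|\le2Z,\qquad\|o_{t+1}-o_t\|\le3\gamma Z,\qquad\|\pi_t\|\le3L',\qquad\|\pi_{t+1}-\pi_t\|\le4\gamma L' .$$

**The operating cost.** Let $\varphi_t=f_t+\langle\pi_t,A_t\,\cdot\rangle/\Lambda_\rho$. Strong convexity gives
$$\varphi_t(x_t)+\tfrac\sigma2\|x_t-x_{t-1}\|^2+\tfrac\mu2\|u_t-x_t\|^2\le\varphi_t(u_t)+\tfrac\sigma2\|u_t-x_{t-1}\|^2 .$$
Rewrite the last term by (5), this time keeping the square, and sum over $t$. Since $\frac{mC^2}2\|s_T\|^2\le\frac\mu2\|u_T-x_T\|^2$, we get
$$\sum_t\Big[\varphi_t(x_t)+\tfrac\sigma2\|x_t-x_{t-1}\|^2+\tfrac{mC^2}2\|s_t\|^2\Big]\le\sum_t\big[\varphi_t(u_t)+d(u_t,u_{t-1})\big].$$
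Multiply by $\Lambda_\rho$, and use $\Lambda_\rho\ge1$, $\Lambda_\rho\sigma\ge\beta$ and $\Lambda_\rho m/2\ge\rho$. With Lemma C.1, this gives
$$F^{\rm on}+\sum_t\langle\pi_t,a_t-\bar u\rangle+\rho C^2\sum_t\|s_t\|^2\le\Lambda_\rho F_{0,T}+O\big(L'(\delta+Z\sqrt{RT})\big).\tag{8}$$

**The fairness cost.** The function $\tilde g$ is convex and $L'$-Lipschitz on $\mathcal Y$. Jensen's inequality, (6) and the choice of $z_t$ yield
$$T\big(\tilde g(\bar a)-\tilde g(\bar u)\big)\le\sum_t\langle\kappa_t,a_t-\bar u\rangle+L'Z\sqrt{RT}.$$
By convexity of the squared norm, $g(\bar a)-g(\bar u)\le\tilde g(\bar a)-\tilde g(\bar u)-\rho\langle\bar u-e_1,\bar a-\bar u\rangle$. Hence
$$T\big(g(\bar a)-g(\bar u)\big)\le\sum_t\langle\pi_t,a_t-\bar u\rangle+\rho\sum_t\langle o_t,a_t-\bar u\rangle+L'Z\sqrt{RT}.\tag{9}$$

**The estimation error.** We have $o_{t+1}=o_t+\gamma\big(2(\hat a_t-\bar u)-(a_t-\bar u)-o_t\big)$. Expanding $\|o_{t+1}\|^2$ and telescoping gives
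$$\sum_t\langle o_t,a_t-\bar u\rangle\le\sum_t\big[2\langle o_t,\hat a_t-\bar u\rangle-\|o_t\|^2\big]+\frac{Z^2}{2\gamma}+\frac92\gamma Z^2T .$$
Let $y_t=\bar A_{t-1}u_t-\bar u$, so that $\|y_t\|\le Z$. The recursion for $\bar A_t$ gives the identity
$$\hat a_t-\bar u=-C\bar A_ts_t+(A_tu_t-\bar u)+(C-1)(y_t-y_{t+1}).$$
We bound its three contributions in turn:

- $-2C\langle o_t,\bar A_ts_t\rangle-\|o_t\|^2\le C^2\|s_t\|^2$;
- $\sum_t\langle o_t,A_tu_t-\bar u\rangle\le O(Z\delta+Z^2\sqrt{RT})$, by Lemma C.1;
- $\sum_t\langle o_t,y_t-y_{t+1}\rangle\le4Z^2+3\gamma Z^2T$, by summation by parts.

Therefore
$$\sum_t\langle o_t,a_t-\bar u\rangle\le C^2\sum_t\|s_t\|^2+O\big(Z\delta+CZ^2\sqrt{RT}\big).\tag{10}$$

Add (8), (9) and $\rho$ times (10). The inner products and the terms in $s_t$ cancel. Since $\rho Z\le L'$, we are left with
$$F^{\rm on}+Tg(\bar a)\le\Lambda_\rho F_{0,T}+Tg(\bar u)+O\big(L'(\delta+CZ\sqrt{RT})\big).$$
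Dividing by $T$ and using $g\ge0$ completes the proof. ∎
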